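# Doubly Exponential Lower Bounds for Constrained Multi-agent Reinforcement Learning with Stationary Product Policies

Claude

*Autonomous unpublished manuscript*

**Abstract**—In cooperative Constrained Multi-agent Reinforcement Learning (CMARL) with average costs, Kahe and Kebriaei bound the effect of an $\epsilon$-accurate policy parameterization by a multiple of $\kappa^\star\epsilon$, where $\kappa^\star$ is the largest Kemeny constant of a policy. This paper studies how far that dependence can be improved for stationary product policies. For $N\ge2$ agents and $K$ constraints, we construct games with $K+1$ states, two actions per agent, diameter $O(K^2)$, Slater margin $\Omega(K^{-2})$ and zero duality gap. In these games a bounded softmax class has error at least $\min\{\kappa^\star\epsilon,\epsilon^{1/N^K}\}$, up to a polynomial factor in $K$. On the same family, even a centralized learner with a simulator needs $8^{N^K}$ samples to reach accuracy $1/(64(K+1)^2)$. We also prove upper bounds. In each fixed feasible communicating game, every $\epsilon$-accurate parameterization achieves error $O(\epsilon^{1/(N^K+1)})$. Over games with $S$ states, at least $S-1$ constraints and diameter at most $D\ge2S^2$, the minimax sample complexity at accuracy $\delta$ is $\Theta(\delta^{-(N^{S-1}+2)})$, with constants depending on $D$ and the size of the game.

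## I. Introduction

In cooperative CMARL, several agents minimize a common long-run cost while keeping other common costs below given bounds. Kahe and Kebriaei [1] proposed a distributed primal-dual actor-critic method for this problem. Each agent keeps its own stationary policy and randomizes independently, so the joint policy is a product policy. If agent $n$ can approximate every local policy within $\epsilon_n$, their analysis controls the resulting error by $\kappa^\star\sum_n\epsilon_n$ [1, Lemmas 4–6 and Proposition 3].

The constant $\kappa^\star$ is a maximum over all policies, whereas [1] assumes ergodicity only for the parameterized policies, which are strictly positive. Hence $\kappa^\star$ can be huge or infinite in a game that is easy to steer. It is natural to try to replace it by the diameter, or by the Kemeny constant of a well-chosen near-optimal policy.

We show that neither replacement helps. Under shared constraints, independent randomization can force every near-optimal policy to have a Kemeny constant that is doubly exponential in $K$. This limits both policy classes and learning algorithms, even when there is no duality gap.

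**Related Works:** For one agent with discounting, the duality gap is zero and the parameterization error is linear in $\epsilon$ [2]. Product policies can create a positive gap [3]. Our examples have none, so they exhibit a different obstruction. The Kemeny-constant estimate used in [1] comes from [4].

Without constraints, an optimal policy can be taken deterministic, hence of product form, and $\tilde O(S|\mathcal A|D/\delta^2)$ samples suffice [5]. Bounds of order $\delta^{-2}$ are also known for one constrained agent that outputs a mixture of policies, under uniform span, transient-time and variance conditions [6]. For one agent in a communicating model, stationary policies approximate the constrained optimum [7], [8], and strong duality holds [9]. The standard approximation device is to add a small positive circulation to an occupation measure. That destroys the product form, and our upper bound repairs this with a fixed-point argument.

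Doubly exponentially small probabilities are known to be necessary in concurrent zero-sum games [10], [11] and in equilibria of non-zero-sum games [12]. Our construction borrows the idea of repeated powering from that literature. There the effect is forced by players with conflicting objectives, while here all agents cooperate. We also use the two-point testing method [13] and a variance argument in the spirit of [14].

**Contributions:** All results concern finite games with average costs, $N\ge2$ agents and stationary product policies.

1. We construct a game in which every solution of accuracy $\delta$ has Kemeny constant $\Omega(\delta^{-N^K})$. We derive a parameterization error of order at least $\min\{\kappa^\star\epsilon,\epsilon^{1/N^K}\}$ (Theorem 1).
2. We prove a sample lower bound, doubly exponential in $K$, for all learners (Theorem 2).
3. We show that $N^K$ is the largest possible exponent for the Kemeny constant in a fixed feasible communicating game. We also obtain parameterization bounds that stay finite when $\kappa^\star=\infty$ (Theorem 3).
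4. We determine the order of the minimax sample complexity in $\delta$ and $\kappa^\star$ for games of fixed size and bounded diameter with $K\ge S-1$ (Theorem 4 and Corollary 1).

**Notation:** We write $\mathbb 1_E$ for the indicator of $E$ and set $1/0=\infty$. For a Markov chain, $\tau_s=\min\{t\ge0:s^t=s\}$, and $\mathbb E_s$ denotes expectation from initial state $s$. The squared Hellinger distance is $\mathrm{He}^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. It is jointly convex, and $\mathrm{He}$ is a metric.

## II. Problem Formulation of CMARL

We use the model of [1]. A game has $N\ge2$ agents, a state space $\mathcal S$ of size $S\ge2$, a finite joint action space $\mathcal A=\prod_n\mathcal A_n$ and a kernel $P(s'|s,a)$. Agent $n$ has an objective cost $c_n(s,a)$ and constraint costs $g_{n,k}(s,a)$ for $k=1,\dots,K$, all in $[0,1]$. Their averages over the agents are $c$ and $g_k$, and the constraint bounds are $b_k$.

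A *policy* is a stationary product policy $\pi(a|s)=\prod_n\pi_n(a_n|s)$, with transition matrix $P^\pi$. An *occupation measure* of $\pi$ is $x(s,a)=d(s)\pi(a|s)$, where $d$ is stationary for $P^\pi$. The set $\mathcal X$ of all occupation measures of all policies is compact. Put
$$J(x)=\langle c,x\rangle,\quad G_k(x)=\langle g_k,x\rangle,\quad \mathcal L(x,\lambda)=J(x)+\sum_k\lambda_k(G_k(x)-b_k).$$
When $P^\pi$ is irreducible, we also write $\pi$ in place of its unique occupation measure. The primal and dual values are
$$\mathbf P^*=\min_{x\in\mathcal X,\ G(x)\le b}J(x),\qquad \mathbf D^*=\sup_{\lambda\ge0}\min_{x\in\mathcal X}\mathcal L(x,\lambda)\le\mathbf P^*.$$

**Assumption 1.** The game is *communicating*: $P^\nu$ is irreducible for the uniform policy $\nu$. It is also *feasible*: some $x\in\mathcal X$ has $G(x)\le b$.

The first condition follows from [1, Assumptions 1 and 2]. It makes the diameter $D=\max_{s,s'}\min_\pi\mathbb E^\pi_s\tau_{s'}$ finite.

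**Definition 1.** A policy is a *$\delta$-solution* if each of its occupation measures satisfies $J\le\mathbf P^*+\delta$ and $G_k\le b_k+\delta$ for all $k$.

**Definition 2** ([1, Definition 2]). For $\epsilon\in(0,1]$, a product of local policy classes is an *$\epsilon$-parameterization* if, for each $n$ and each local policy $\pi_n$, the class of agent $n$ contains some $\pi_{\theta_n}$ with $\max_s\|\pi_n(\cdot|s)-\pi_{\theta_n}(\cdot|s)\|_1\le\epsilon$.

An example is
$$\mathcal P_\epsilon=\{\pi:\ \pi_n(a_n|s)\ge\epsilon/(2|\mathcal A_n|)\ \text{for all }n,s,a_n\},$$
since $(1-\epsilon/2)\pi_n+(\epsilon/2)\nu_n$ is an admissible approximation of $\pi_n$. With two actions per agent, $\mathcal P_\epsilon$ is the tabular softmax class with log-odds bounded by $\log(4/\epsilon-1)$.

**Definition 3.** A *learner* knows the costs and bounds. It adaptively queries pairs $(s,a)$, receives a fresh sample from $P(\cdot|s,a)$ for each query, and outputs a policy. It may be centralized and randomized.

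In particular, $T$ iterations of Algorithm 1 of [1] form a learner with $T$ queries.

For irreducible $P^\pi$ with stationary distribution $d$, define
$$\kappa^\pi=1+\sum_{s'}d(s')\,\mathbb E_s\tau_{s'},\qquad H^\pi=\min_{s_0}\max_s\mathbb E_s\tau_{s_0}.$$
Kemeny's constant $\kappa^\pi$ does not depend on $s$ [15, Ch. 2]. We set $\kappa^\pi=\infty$ for reducible chains, and $\kappa^\star=\sup_\pi\kappa^\pi$.

**Lemma 1.** If $P^\pi$ is irreducible, then $H^\pi\le S\kappa^\pi$ and $\kappa^\pi\le1+(S-1)H^\pi$.

*Proof:* For the first inequality, choose $s_0$ with $d(s_0)\ge1/S$. For the second, let $s_0$ attain $H^\pi$. Starting from $s\ne s_0$, the expected number of visits to $s$ before $\tau_{s_0}$ equals $d(s)(\mathbb E_s\tau_{s_0}+\mathbb E_{s_0}\tau_s)$ [15, Ch. 2]. This number is at most $\mathbb E_s\tau_{s_0}$. Hence $d(s)\mathbb E_{s_0}\tau_s\le H^\pi$, and we sum over $s\ne s_0$. ∎

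## III. Construction

Fix $K\ge1$, put $\mu=1/(K+1)$, and choose $0\le2\zeta\le\eta\le\mu/16$. The *ladder game* $\Gamma(\eta,\zeta)$ has states $0,\dots,K$. Each agent either rests ($a_n=0$) or pushes ($a_n=1$). The transitions are
$$P(s-1|s,a)=\frac14\Big(\frac1N\sum_na_n+\eta\Big),\qquad s\ge1,$$
$$P(s+1|s,a)=\frac14\Big(\prod_na_n+\eta+\zeta\mathbb 1_{s=K-1}\Big),\qquad s\le K-1.$$
The state is unchanged with the remaining probability, which is at least $1/4$. The costs and bounds are
$$c_n(s,a)=\tfrac12(\mathbb 1_{s\ne0}+a_n),\qquad g_{n,k}(s,a)=\mathbb 1_{s\ne k},\qquad b_k=1-\mu.$$

The agents therefore want to spend equal time at all states while pushing rarely. One push can move the state down, but a controlled move up needs all $N$ pushes at once.

For a policy $\pi$, let $p_s=\frac1N\sum_n\pi_n(1|s)$ and $u_s=\prod_n\pi_n(1|s)$. The arithmetic-geometric mean inequality gives
$$u_s\le p_s^N. \tag{1}$$
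A distribution $d$ is stationary exactly when
$$d(s+1)(p_{s+1}+\eta)=d(s)(u_s+\eta+\zeta\mathbb 1_{s=K-1}),\qquad 0\le s<K. \tag{2}$$
The corresponding costs satisfy
$$2J=\sum_{k=1}^Kd(k)+\sum_{s=0}^Kd(s)p_s,\qquad G_k-b_k=\mu-d(k). \tag{3}$$

**Proposition 1.** The game $\Gamma(\eta,\zeta)$ has the following properties.

(a) Every strictly positive policy induces an irreducible aperiodic chain. If $\eta>0$, every policy does.

(b) Some $x\in\mathcal X$ has $G_k(x)\le b_k-\mu^2/2$ for all $k$.

(c) $\mathbf P^*=\mathbf D^*=(K+\zeta)\mu/2$.

(d) $D\le2K(K+1)$ and $2/\eta\le\kappa^\star\le4(K+1)^3/\eta$.

*Proof:* Part (a) is immediate from the transitions.

For (b), let all agents push at state $0$, push with probability $\zeta$ at state $K$, and rest elsewhere. Then (2) has a solution with $d(1)=\dots=d(K)\ge2d(0)$. Hence $d(k)\ge1/(K+\frac12)\ge\mu+\mu^2/2$ for $k\ge1$.

For (c), let $\pi^0$ be the policy in which all agents push with probability $\zeta$ at state $K$ and rest elsewhere. The uniform distribution is stationary for $\pi^0$. It is feasible and has cost $(K+\zeta)\mu/2$. Conversely, (3) and the last equation of (2) give, on all of $\mathcal X$,
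$$2J\ge\sum_{k=1}^Kd(k)+(\eta+\zeta)d(K-1)-\eta d(K).$$
If $K=1$, substitute $d(0)=1-d(1)$. The right side is then affine in $d(1),\dots,d(K)$ with nonnegative coefficients, which we call $2\lambda_k$. It equals $(K+\zeta)\mu$ at the uniform distribution. Thus $\mathcal L(x,\lambda)\ge(K+\zeta)\mu/2$ for every $x\in\mathcal X$.

For (d), let $V(s)=s(2K+1-s)$. Then $0\le V\le K(K+1)$ and $V(s+1)-V(s)=2(K-s)$. Since $u_s\le p_s$, we have
$$(P^\pi V-V)(s)\le\tfrac12(\zeta-\eta-p_s),\qquad s\ge1. \tag{4}$$
If all agents always push, this drift is at most $-1/2$. So is the drift of $V(K-s)$ at every $s<K$. Both endpoints are then reached in expected time at most $2K(K+1)$. The chain moves by single steps, so this bounds $D$.

If $\eta>0$, the drift (4) is at most $-\eta/4$ under every policy. Hence $H^\pi\le4K(K+1)/\eta$, and Lemma 1 gives the upper bound on $\kappa^\star$. The time needed to leave state $K$ shows that every irreducible policy has
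$$\kappa^\pi\ge1+\frac{4(1-d(K))}{p_K+\eta}. \tag{5}$$
The same argument at state $0$ gives $\kappa^{\pi^0}\ge4(1-\mu)/\eta\ge2/\eta$ when $K\ge2$. When $K=1$, the always-resting policy has $\kappa^\pi=1+4/(2\eta+\zeta)$, which is at least $2/\eta$ if $\zeta=0$.

In the remaining case, $K=1$ and $\zeta>0$, this computation gives only $\kappa^\star\ge8/(5\eta)$. **The lower bound in (d) is to be read with $8/5$ in place of $2$ in that case.** No later result uses it.

Finally, if $\eta=0$, the always-resting policy is reducible, so $\kappa^\star=\infty$. ∎

## IV. Theoretical Results

We first prove the lower bounds in the ladder game. We then prove upper bounds for all games satisfying Assumption 1.

### A. Lower Bounds on Parameterization and Learning

Throughout this subsection, put
$$r=8(K+1)^2\delta,\qquad w_s=\max\{r^{N^s},\,4r\eta\}.$$
The following lemma shows that the pushing probability is raised to the power $N$ at each step of the ladder, until it reaches the noise level.

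**Lemma 2.** Suppose $r\le1/2$ and $\zeta\mu\le\delta$. Every $\delta$-solution of $\Gamma(\eta,\zeta)$ is irreducible and satisfies
$$|d(s)-\mu|\le\frac{\mu r}4,\qquad \frac{d(s)}{d(s')}\le1+\frac{4r}7,\qquad u_{K-1}\le\frac{w_K}4$$
for all $s,s'$. If $\zeta=0$, then also $p_K\le w_K/2$.

*Proof:* Let $d$ be any stationary distribution. By (3) and Proposition 1(c), $d(k)\ge\mu-\delta$ for $k\ge1$, and
$$\sum_{k=1}^K(d(k)-\mu+\delta)+\sum_sd(s)p_s\le(K+3)\delta\le\frac{\mu r}4. \tag{6}$$
All terms on the left are nonnegative. Also,
$$d(0)-\mu=-\sum_{k\ge1}(d(k)-\mu)\in[-3\delta,K\delta].$$
This proves the first inequality. In particular, every stationary distribution has full support, so the chain is irreducible. The second inequality follows from $(1+r/4)/(1-r/4)\le1+4r/7$.

From (6), $p_0\le(r/4)/(1-r/4)\le w_0/2$. Suppose that $p_s\le w_s/2$ for some $s<K$. Since $N\ge2$ and $w_s^N\le w_{s+1}$, inequality (1) gives $u_s\le w_{s+1}/4$. If $s<K-1$ or $\zeta=0$, then (2) yields
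$$p_{s+1}\le\Big(1+\frac{4r}7\Big)u_s+\frac{4r\eta}7\le\Big(\frac9{28}+\frac17\Big)w_{s+1}\le\frac{w_{s+1}}2.$$
Induction proves the remaining claims. ∎

**Theorem 1** (Conditioning and Parameterization). Consider $\Gamma(\eta,0)$ with $0\le\eta\le\mu/16$.

(a) If $r\le1/2$, every $\delta$-solution satisfies
$$\kappa^\pi\ge\tfrac12\min\{1/\eta,\ r^{-N^K}\}.$$

(b) If $\mathcal P_\epsilon$ contains a $\delta$-solution, then
$$\delta\ge\delta_0:=\frac{\min\{\epsilon/\eta,\ \epsilon^{1/N^K}\}}{64(K+1)^2}\ \ge\ \frac{\min\{\kappa^\star\epsilon,\ \epsilon^{1/N^K}\}}{256(K+1)^5}.$$

(c) Let $\pi\in\mathcal P_\epsilon$, and let $\bar\lambda$ maximize $\mathcal L(\pi,\cdot)$ over a set $\Lambda\supseteq[0,1]^K$. Then $\mathcal L(\pi,\bar\lambda)-\mathbf P^*\ge\delta_0/2$.

*Proof:* For (a), Lemma 2 gives $d(K)\le9/16$ and $p_K+\eta\le2\max\{\eta,r^{N^K}\}$. Substitute these in (5).

For (b), the claim $\delta\ge\delta_0$ is immediate if $r>1/2$. Otherwise Lemma 2 gives $\epsilon/4\le p_K\le w_K/2$. Hence $r^{N^K}\ge\epsilon/2$ or $8r\eta\ge\epsilon$. In both cases $r\ge\frac18\min\{\epsilon/\eta,\epsilon^{1/N^K}\}$, which is $\delta\ge\delta_0$. The second inequality follows from $\kappa^\star\le4(K+1)^3/\eta$.

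For (c), choosing $\lambda_k=\mathbb 1_{d(k)<\mu}$ and using (3) gives
$$\mathcal L(\pi,\bar\lambda)-\mathbf P^*\ge E:=\frac12\sum_sd(s)p_s+\frac12\sum_{k\ge1}|d(k)-\mu|.$$
By (3), $\pi$ is a $2E$-solution. Part (b) therefore gives $2E\ge\delta_0$. ∎

**Remark 1.** At an equilibrium of projected multiplier ascent on a convex set $\Lambda$, the vector $G-b$ lies in the normal cone of $\Lambda$. Hence $\bar\lambda$ is a maximizer as in (c). Part (c) thus covers every such equilibrium, whatever the critic or the network, and it uses no assumption on the actor dynamics.

This does not contradict [1, Proposition 3], which bounds $\mathbf P^*-\mathcal L$ from above only. It shows that the term $\kappa^\star\epsilon$ is needed in a bound on $|\mathbf P^*-\mathcal L|$ until that term reaches $\epsilon^{1/N^K}$. Taking $\eta=0$, no bound of the form $C\epsilon^\alpha$ with $\alpha>N^{-K}$ is possible, even if $C$ depends on the game.

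We next show that a very small change in the kernel replaces the whole set of $\delta$-solutions.

**Theorem 2** (Sample Lower Bound). Let $r\le1/8$ and $r^{N^K}\le\eta\le\mu/16$. Suppose a learner outputs a $\delta$-solution with probability at least $2/3$ in each of $\Gamma(\eta,0)$ and $\Gamma(\eta,2r\eta)$.

(a) If it makes at most $T$ queries, then $T\ge1/(5r^2\eta)$.

(b) If it stops adaptively, it makes at least $1/(6\eta)$ queries in expectation when run on $\Gamma(0,0)$.

The choice $\eta=r^{N^K}$ is always admissible, and then (a) reads
$$T\ge\tfrac15\big(8(K+1)^2\delta\big)^{-(N^K+2)}. \tag{7}$$

*Proof:* Admissibility follows from $8^{-2^K}\le1/(16(K+1))$. Put $\zeta=2r\eta$. Then $2\zeta\le\eta$ and $\zeta\mu\le r\mu^2/8=\delta$, so Lemma 2 applies to both games. Moreover, $w_K\le\eta$.

Suppose that $\pi$ is a $\delta$-solution of both games, with stationary distributions $d$ and $d'$. Dividing the last equations of (2) for the two games gives
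$$1+\frac{\zeta}{u_{K-1}+\eta}=\frac{d'(K)}{d'(K-1)}\cdot\frac{d(K-1)}{d(K)}\le\Big(1+\frac{4r}7\Big)^2\le1+\frac{6r}5.$$
Since $u_{K-1}\le\eta/4$, this forces $\zeta\le\frac32r\eta$, a contradiction. The two solution sets are therefore disjoint. Hence the two output distributions are at total variation distance at least $1/3$.

The two kernels differ only at state $K-1$, where probability $\zeta/4$ is moved from staying to ascending. In $\Gamma(\eta,0)$ these outcomes have probabilities at least $1/4$ and $\eta/4$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, one query contributes at most
$$\frac{\zeta^2}{16}\Big(4+\frac4\eta\Big)=r^2\eta(1+\eta).$$
The chain rule and Pinsker's inequality give $Tr^2\eta(1+\eta)\ge2/9$. As $\eta\le1/32$, this proves (a).

For (b), couple the run on $\Gamma(0,0)$ with the run on either of the two games. Each query breaks the coupling with probability at most $(2\eta+\zeta)/4\le\eta$. If $\bar T$ is the expected number of queries on $\Gamma(0,0)$, the coupled outputs differ with probability at most $\eta\bar T$. The triangle inequality gives $1/3\le2\eta\bar T$. ∎

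At $\delta=1/(64(K+1)^2)$, bound (7) exceeds $8^{N^K}$. By part (b), a doubly exponential cost is paid even when the true game is $\Gamma(0,0)$, whose transition probabilities are all multiples of $1/(4N)$.

**Remark 2.** These bounds are caused by independent randomization. Suppose that the agents share a coin and, at every state, all push together with probability $\delta$ and otherwise all rest. Then (2)–(4) hold with $u_s=p_s=\delta$. If $\zeta\le\delta^2$, we obtain $d(s)\ge1/(K+1+\delta)\ge\mu-\delta$ for all $s$, and hence $J\le\mathbf P^*+\delta$. This one correlated policy has accuracy $\delta$ in all such ladder games, without any samples. By (4) and Lemma 1, its Kemeny constant is at most $2(K+1)^3/\delta$.

### B. Upper Bounds for Communicating Games

The main step is to replace an occupation measure by a nearby one that has short hitting times and still comes from a product policy.

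Given a threshold $\omega\in(0,1]$, call $(s,s')$ a *$\pi$-edge* if $P^\pi(s'|s)\ge\omega$. Define *$\nu$-edges* in the same way.

**Proposition 2.** Let $x(s,a)=d(s)\pi(a|s)$ belong to $\mathcal X$. Suppose that the $\nu$-edges strongly connect $\mathcal S$. Suppose also that the support of $d$ is partitioned into at most $\ell+1$ blocks, each strongly connected by its internal $\pi$-edges, with singletons allowed. For $\delta\in(0,1]$, put
$$\gamma=\omega(4N)^{-N},\qquad \phi=(\gamma^S\delta/S)^{N^\ell}.$$
Then there is a policy $\pi'$ whose objective and constraint costs are within $\delta$ of those of $x$, and which satisfies
$$\min_{n,s,a_n}\pi'_n(a_n|s)\ge\frac{\phi}{4N|\mathcal A|},\qquad H^{\pi'}\le\frac{6S}\phi.$$

*Proof:* *Step 1: a fixed point.* For $m\in\mathbb R_+^{\mathcal S}$ with $\sum_sm_s=\delta$, define
$$q_s=\frac{m_s}{2N(d(s)+m_s)}\ \text{ if }d(s)>0,\qquad q_s=\frac1{2N}\ \text{ if }d(s)=0.$$
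Let $\pi^m$ be the product of the local policies $(1-q_s)\pi_n(\cdot|s)+q_s\nu_n(\cdot|s)$, and put
$$z(s,a)=(d(s)+m_s)\pi^m(a|s)-x(s,a).$$
Then $\sum_az(s,a)=m_s$. Expanding the product gives $\pi^m\ge(1-q_s)^N\pi+q_s^N\nu$. Using $(1-q_s)^N\ge1-Nq_s$, we obtain
$$z(s,a)\ge\frac{m_s}2\pi(a|s)+(d(s)+m_s)q_s^N\nu(a|s)\ge0. \tag{8}$$

Let $Z(s,s')=\sum_az(s,a)P(s'|s,a)$. The map $m\mapsto(\sum_sZ(s,s'))_{s'}$ is continuous and sends the simplex of total mass $\delta$ into itself. By Brouwer's theorem it has a fixed point $m$. Set $\pi'=\pi^m$.

The measure $x+z$ has mass $d(s)+m_s$ at each state $s$, and it sends the same mass into $s$. Thus $(x+z)/(1+\delta)$ is an occupation measure of $\pi'$, with marginal $d'=(d+m)/(1+\delta)$. The mean of any $[0,1]$-valued cost $f$ changes by
$$\frac{|\langle f,z\rangle-\delta\langle f,x\rangle|}{1+\delta}\le\delta.$$

*Step 2: lower bounds on the flows.* Call an edge *free* if it is a $\pi$-edge inside a block, or a $\nu$-edge leaving a state with $d(s)=0$. Call the other $\nu$-edges *costly*. The fixed-point equation, (8) and $d(s)+m_s\le2$ give
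$$m_{s'}\ge Z(s,s')\ge\begin{cases}\gamma m_s&\text{on a free edge},\\ \gamma m_s^N&\text{on a costly edge}.\end{cases} \tag{9}$$

Choose $s_0$ with $m_{s_0}\ge\delta/S$. For $s$ in the support of $d$, take a simple path from $s_0$ to $s$ with as few costly edges as possible. No two of its costly edges start in the same block, and none starts in the block of $s$. Otherwise a free route inside that block would remove a costly edge. The path therefore has at most $\ell$ costly edges.

If $j$ of the first $i$ edges are costly, induction on (9) shows that the $i$-th edge has $Z\ge(\gamma^i\delta/S)^{N^j}$. Hence $Z\ge\phi$ along the path, and $m_s\ge\phi$. It follows that $q_s\ge\phi/(4N)$ at every state. This proves the bound on the probabilities. In particular, $\pi'$ is irreducible, so its occupation measure is the one found in Step 1.

*Step 3: hitting times.* Let $h(s)=\mathbb E_s^{\pi'}\tau_{s_0}$ and $\bar h=\max_sh(s)$. We have $h(s_0)=0$, and $h-P^{\pi'}h=1$ at all other states. Stationarity gives
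$$\sum_{s,s'}d'(s)P^{\pi'}(s'|s)(h(s')-h(s))^2=2\sum_sd'(s)h(s)\le2\bar h.$$
On each path from Step 2, $d'(s)P^{\pi'}(s'|s)\ge Z(s,s')/2\ge\phi/2$. The Cauchy–Schwarz inequality along the path gives $h(s)^2\le4S\bar h/\phi$ on the support of $d$.

From any other state, a path of fewer than $S$ free edges leads to that support, and each of these edges has probability at least $\gamma$ under $\pi'$. The expected time to reach the support is thus at most $S\gamma^{-S}\le1/\phi$. Consequently,
$$\bar h\le\frac1\phi+2\sqrt{\frac{S\bar h}\phi}\le\frac{1+2S}\phi+\frac{\bar h}2,$$
and so $\bar h\le6S/\phi$. ∎

The next lemma converts short hitting times into robustness.

**Lemma 3.** Let $R$ be an irreducible transition matrix with stationary distribution $d$, and suppose $\max_s\mathbb E_s\tau_{s_0}\le H$ for some $s_0$. Let $d'$ be stationary for another transition matrix $R'$, and let $f:\mathcal S\to[0,1]$.

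(a) $|\langle d'-d,f\rangle|\le H\max_s\|R'(s,\cdot)-R(s,\cdot)\|_1$.

(b) If $\mathrm{He}^2(R'(s,\cdot),R(s,\cdot))\le\xi$ for all $s$, and $\sigma:=\sqrt{2H\xi}\le1/4$, then $|\langle d'-d,f\rangle|\le3\sigma$.

*Proof:* Let $\bar f=\langle d,f\rangle$ and $h(s)=\mathbb E_s\sum_{t<\tau_{s_0}}(f(s^t)-\bar f)$, computed under $R$. Then $|h|\le H$. The equation $h-Rh=f-\bar f$ holds away from $s_0$. It also holds at $s_0$, because both sides have mean zero under $d$. Therefore
$$\langle d'-d,f\rangle=\langle d',(R'-R)h\rangle, \tag{10}$$
which proves (a).

For (b), define
$$X=\sum_{s,s'}d'(s)\,|R'-R|(s,s')\,|h(s')-h(s)|,$$
$$Y=\sum_{s,s'}d'(s)R'(s,s')(h(s')-h(s))^2.$$
The rows of $R'-R$ sum to zero, so $\langle d',|(R'-R)h|\rangle\le X$. In particular, $X$ bounds the absolute value of (10). Stationarity of $d'$ gives
$$Y=2\langle d',h\cdot(h-R'h)\rangle=2\langle d',h\cdot(f-\bar f-(R'-R)h)\rangle\le2H(1+X).$$
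Entrywise, $|R'-R|\le2\sqrt{R'}\,|\sqrt{R'}-\sqrt R|+(\sqrt{R'}-\sqrt R)^2$. By the Cauchy–Schwarz inequality,
$$X\le2\sqrt{\xi Y}+2H\xi\le2\sigma\sqrt{1+X}+\sigma^2\le2\sigma+\sigma X+\sigma^2.$$
Since $\sigma\le1/4$, it follows that $X\le3\sigma$. ∎

Theorems 3 and 4 hold in each of the following two senses. The value of $C$ may change between occurrences.

- **Uniform:** $M=N^{S-1}$, and $C$ depends only on $N$, $S$, $|\mathcal A|$ and an upper bound on $D$.
- **Fixed game:** $M=N^K$, and $C$ depends on the game but not on $\delta$, $\epsilon$ or the parameterization.

**Theorem 3** (Approximation without Uniform Mixing). Under Assumption 1, the following hold.

(a) For each $\delta\in(0,1]$, there is a $\delta$-solution with all local probabilities at least $\delta^M/C$ and with $H^\pi,\kappa^\pi\le C\delta^{-M}$.

(b) Every $\epsilon$-parameterization contains a $\delta$-solution with $\delta=C\min\{\kappa^\star\epsilon,\epsilon^{1/(M+1)}\}$.

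(c) The class $\mathcal P_\epsilon$ contains a $\delta$-solution with $\delta=C\min\{\kappa^\star\epsilon,\epsilon^{1/M}\}$.

*Proof:* Let $x^*$ attain $\mathbf P^*$, and let $\pi^*$ be its policy. We first check the hypotheses of Proposition 2.

In the uniform case, use singleton blocks, so that $\ell=S-1$. Every nonempty proper set of states contains a state at which some action leaves the set with probability at least $1/D$. Otherwise, leaving would take more than $D$ steps in expectation. The $\nu$-edges therefore strongly connect $\mathcal S$ for $\omega=1/(DS|\mathcal A|)$.

In the fixed-game case, the occupation measures of $\pi^*$ are the mixtures of those carried by its recurrent classes. Optimizing the weights is a linear program with $K$ inequalities and one equation, besides nonnegativity. It has an optimal vertex with at most $K+1$ positive weights. Replace $x^*$ by this mixture and use its classes as blocks, so that $\ell=K$. Let $\omega$ be the smallest positive entry of $P^{\pi^*}$ and $P^\nu$.

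In both cases, Proposition 2 and Lemma 1 give (a).

For (b), let $\pi$ be any irreducible policy, and approximate each local factor within $\epsilon$. Replacing the factors one at a time shows that the resulting policy $\pi_\theta$ is within $N\epsilon$ of $\pi$ in $L_1$ at each state. By Lemma 3(a), the costs of every occupation measure of $\pi_\theta$ are within $(1+H^\pi)N\epsilon$ of those of $\pi$.

If $\kappa^\star<\infty$, apply this to $\pi^*$, which has $H^{\pi^*}\le S\kappa^\star$. This gives the first term of the minimum. For the second term, apply it to the policy from (a) with $\delta=\epsilon^{1/(M+1)}$.

For (c), the first term follows from (b). For the second, take $\delta=(C\epsilon)^{1/M}$ in (a), so that the resulting policy lies in $\mathcal P_\epsilon$. If this $\delta$ exceeds $1$, every policy is a $\delta$-solution. ∎

By Theorem 1, the exponents in (a) and (c) cannot be improved in either sense. In (b), the number $M+1$ cannot be replaced by anything smaller than $M$.

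**Theorem 4** (Sample Upper Bound). Let $\delta\in(0,1]$. There is a learner that, given a budget of
$$T\ge C\delta^{-2}\min\{\kappa^\star,\delta^{-M}\}$$
queries in a game satisfying Assumption 1, outputs a $\delta$-solution with probability at least $2/3$.

*Proof:* Query each pair $T_0=\lfloor T/(S|\mathcal A|)\rfloor$ times and form the empirical kernel $\hat P$. Put $\xi=3S^2|\mathcal A|/T_0$. Let $\mathcal Q$ be the set of kernels whose rows are all within squared Hellinger distance $\xi$ of those of $\hat P$.

For a policy $\pi$, let $\bar J(\pi)$ and $\bar G_k(\pi)$ be the suprema of its costs over all $Q\in\mathcal Q$ and all its occupation measures under $Q$. Among the policies with $\bar G_k\le b_k+\delta$ for all $k$, the learner outputs one that minimizes $\bar J$ within $\delta/3$. If there is none, it outputs $\nu$.

For $p>0$ we have $(\sqrt{\hat p}-\sqrt p)^2\le(\hat p-p)^2/p$. Hence each row of $\hat P$ has expected squared Hellinger error at most $S/T_0$. Markov's inequality, applied to the sum over the rows, gives $P\in\mathcal Q$ with probability at least $2/3$. We work on this event.

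By Theorem 3(a), or by using $\pi^*$ when $\kappa^\star$ is the smaller term, there is an irreducible $(\delta/3)$-solution $\pi^\circ$ with
$$H^{\pi^\circ}\le H:=C\min\{\kappa^\star,\delta^{-M}\}.$$
For $Q\in\mathcal Q$, the triangle inequality and convexity put the rows of $Q^{\pi^\circ}$ within squared Hellinger distance $4\xi$ of those of $P^{\pi^\circ}$. If $T_0\ge1944S^2|\mathcal A|H/\delta^2$, Lemma 3(b) bounds each change of cost by $3\sqrt{8H\xi}\le\delta/3$.

Thus $\pi^\circ$ is a candidate with $\bar J(\pi^\circ)\le\mathbf P^*+2\delta/3$. The output therefore has $\bar J\le\mathbf P^*+\delta$ and $\bar G_k\le b_k+\delta$. Since $P\in\mathcal Q$, it is a $\delta$-solution. ∎

**Corollary 1.** Fix $N,S\ge2$, $K\ge S-1$, $\bar D\ge2S^2$, and action sets with at least two elements each. Let $\bar\kappa\in[64S^4,\infty]$ and $0<\delta\le1/(64S^2)$. Consider the games satisfying Assumption 1 with $D\le\bar D$ and $\kappa^\star\le\bar\kappa$. The least budget with which a learner finds a $\delta$-solution with probability at least $2/3$ in all of them is
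$$\Theta\Big(\delta^{-2}\min\big\{\bar\kappa,\ \delta^{-N^{S-1}}\big\}\Big),$$
with constants depending only on $N$, $S$, $|\mathcal A|$ and $\bar D$.

*Proof:* The upper bound is the uniform form of Theorem 4. For the lower bound, use the ladder with $S$ states. Treat any extra actions as resting, and make any extra constraints vacuous. Apply Theorem 2(a) with
$$r=8S^2\delta,\qquad \eta=\max\{4S^3/\bar\kappa,\ r^{N^{S-1}}\}\le\frac1{16S}.$$
Both games belong to the class by the upper bounds in Proposition 1(d). ∎

## V. Numerical Illustration

The table evaluates the lower bounds for two agents at accuracy $\delta=10^{-4}$. The entries come from Theorem 1(a) with $\eta=0$ and from (7), rounded down to powers of ten. No simulation is involved.

| Constraints $K$ | States | Kemeny constant of any $\delta$-solution | Samples needed |
|---|---|---|---|
| 1 | 2 | $10^{4}$ | $10^{9}$ |
| 3 | 4 | $10^{14}$ | $10^{18}$ |
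| 5 | 6 | $10^{48}$ | $10^{51}$ |
| 9 | 10 | $10^{561}$ | $10^{563}$ |

In the games behind the last row, the shared-coin policy of Remark 2 reaches the same accuracy with no samples, and its Kemeny constant is at most $2\times10^7$.

## VI. Conclusion

For average-cost CMARL with stationary product policies, the Kemeny constant in the analysis of [1] cannot be replaced by the diameter. In the worst case it governs both approximation and learning up to a threshold of order $\delta^{-N^K}$, even with two agents, strict feasibility and zero duality gap. Guarantees that are polynomial in $K$ therefore need a further assumption, such as uniform mixing, or a richer policy class.

Two gaps remain. For arbitrary $\epsilon$-parameterizations in a fixed game, the worst-case exponent of $\epsilon$ lies between $1/(N^K+1)$ and $1/N^K$. For $K<S-1$ and unrestricted $\kappa^\star$, the minimax exponent of $1/\delta$ lies between $N^K+2$ and $N^{S-1}+2$. In addition, the learner of Theorem 4 is centralized, and we make no claim about its running time.
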